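# A RANDOMIZED DUAL SIMPLEX ALGORITHM WITH FEWER PIVOTS FOR THE MINIMUM COST FLOW PROBLEM WITH INTEGER CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama showed that O(n³m log 2U) dual simplex pivots suffice for the minimum cost flow problem with n vertices, m arcs and integer capacities at most U. Orlin, Plotkin and Tardos later obtained O(m² log n). For networks without parallel arcs, we give a randomized rule whose expected number of pivots, from any initial spanning tree, is O(n^{12/11} m^{10/11} log nU). This is polynomially smaller than nm when m ≥ n^{1+δ} for a fixed δ > 0 and U is polynomial in n. The pivots fall into an expected O(n² log nU) long (bound-flipping) steps, and some instances require Ω(n²) such steps. The rule uses exact real arithmetic, and the bounds are not strongly polynomial.

## 0. Background

Edmonds and Karp [6] introduced capacity scaling for the minimum cost flow problem. Ikura and Nemhauser [8] gave a polynomial dual simplex method for the transportation problem. Nakayama [10] extended their approach to capacitated networks and obtained O(n³m log 2U) pivots. His method may start from any spanning tree, and it pivots on a sequence of problems with rounded capacities.

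Orlin, Plotkin and Tardos [12] gave a dual rule with O(m² log n) pivots. Armstrong and Jin [1] gave a dual simplex algorithm which works directly on the capacitated network in O(mn(m + n log n) log n) time. For the primal simplex method, Orlin [11] obtained O(nm log nC) pivots when the costs are integers of absolute value at most C. We know of no earlier dual pivot bound of order below nm for general capacitated networks. Methods which do not pivot now run in almost linear time for polynomially bounded integer data [3]. Our concern is the number of pivots, and we claim no record in running time.

In this paper we prove the expected bound

$$O\big(nm\,(n/m)^{1/11}\log nU\big)$$

for networks with integer capacities and no parallel arcs. For m = Θ(n²) and polynomially bounded U, this is O(n^{32/11} log n). The bounds of [10] and [12] are then O(n⁵ log n) and O(n⁴ log n), and nm is Θ(n³). For m = O(n) we do not improve on [12].

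The initial tree is arbitrary. Every pivot is an ordinary dual simplex pivot for the original capacities. No artificial arc is added, and the rule does not compute an optimal solution in advance.

Several ideas are borrowed. Steering pivots by a random point in the space of objectives is due to Dyer and Frieze [5]; see also Eisenbrand and Vempala [7] and Dadush and Hähnle [4]. Our rates for starting and stopping a motion are adapted from the coordinate sampler of Wu and Robert [14], which builds on Peters and de With [13]. Long steps are a standard device of the dual simplex method (see Kostina [9]). Proposition 4.2 is a discrete relative of the exponential integrability of the Marcinkiewicz integral [15].

What we add is a contraction estimate for a process that makes only legitimate pivots, together with a counting argument on trees which takes the bound below nm. No result of the cited papers is needed in the proofs.

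## 1. Minimum Cost Flow Problem

Let G = (V, A) be a connected directed graph without loops, with n = |V| ≥ 2 and m = |A|. An arc a runs from ∂⁺a to ∂⁻a. It has a real cost c(a) and an integer capacity b(a), where 1 ≤ b(a) ≤ U.

Let κ be the largest number of arcs joining two vertices, counting both directions. Thus κ ≤ 2 when there are no parallel arcs. The number of arcs incident to v is written deg v.

The *excess* of a function x: A → ℝ at a vertex is its inflow minus its outflow. We call x a *circulation* if all its excesses vanish. The problem is

$$\text{(P):}\quad \min \sum_{a\in A}c(a)x(a)\quad\text{over circulations }x\text{ with }0\le x\le b .$$

We write t⁺ = max(t, 0) and t⁻ = max(−t, 0). For ξ: V → ℝ we put ξ(S) = Σ_{v∈S} ξ(v) and |ξ|₁ = Σ_v |ξ(v)|.

## 2. Dual Simplex Method on a Capacitated Network

### 2.1. Potential and Circulation

The reduced cost of a under a potential p is c(a) + p(∂⁺a) − p(∂⁻a). A spanning tree T determines, up to a constant, a potential whose reduced costs vanish on T.

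Give each cotree arc the flow 0 if its reduced cost is positive, the flow b(a) if it is negative, and either bound if it is zero. These values extend uniquely to an integral circulation x_T. By complementary slackness, x_T is optimal whenever 0 ≤ x_T ≤ b.

For the algorithm we may assume that **no cycle has signed cost zero**, so that T determines x_T. To arrange this, add an infinitesimal multiple of a random vector c′ to c. Take c′ = 0 on the initial tree. On the other arcs take independent uniform values, from (0, 1) if the initial flow is 0 and from (−1, 0) otherwise.

With probability one the assumption holds, and the initial circulation is unchanged. Costs are then handled as lexicographically ordered pairs. A pivot for the perturbed costs is a possibly degenerate pivot for c, and an optimal tree for them is optimal for c.

### 2.2. Pivot Operation

Let a join S ⊂ V to V − S. We say that a is *open* for S if it leaves S and carries 0, or enters S and carries b(a). It is *full* for S if it is at its other bound.

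Suppose that x_T violates a bound on a tree arc a. For exactly one side S of T − a, the value x_T(a) lies beyond the full value. A *pivot* lowers the potential uniformly on S until the reduced cost of an open cotree arc vanishes. That arc replaces a in the tree, and a becomes a full cotree arc. This is the usual dual simplex pivot, as in [10, Section 2.2].

**Proposition 2.1.** Let F be a spanning forest with two components, one of which has vertex set S. The arcs between S and V − S can be numbered a₁, …, a_ν so that the trees T_i = F + a_i have the following properties.

(1) In x_{T_i}, the arc a_j is full for j < i and open for j > i.

(2) An arc belonging neither to F nor to the cut has the same flow in all x_{T_i}.

(3) If x_{T_i}(a_i) lies beyond the full value, then i < ν, and the pivot on a_i gives T_{i+1}.

*Proof:* Keep the reduced costs zero on F, and lower the potential on S from +∞ to −∞. The reduced cost of each cut arc vanishes once, and the arc then changes from open to full. These moments are distinct because no cycle has cost zero. Number the arcs in this order. No other reduced cost changes, so (1) and (2) hold.

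If all cut arcs were full or beyond full, the net outflow from S would be positive, which is impossible for a circulation. Together with the ordering, this gives (3). □

### 2.3. Long Steps

A *long step* is a sequence of consecutive pivots with the same F and S. It amounts to one exchange of tree arcs, with the intermediate cut arcs switched to their other bounds.

Long steps cannot reduce the count below order n². A quadratic lower bound for dual transportation polyhedra is due to Balinski [2], and we verify a version suited to (P). The perturbation of Section 2.1 is not used here.

**Proposition 2.2.** For each h ≥ 3 there are a network with n = 2h, κ = 2, U = h and an initial tree from which every pivot sequence to an optimum needs at least (h−1)(h−2)/2 long steps.

*Proof:* Take vertices u_i, v_i for 1 ≤ i ≤ h. The forward arc (i, j) runs from u_i to v_j and has cost (i−j)² and capacity h. The return arc from v_i to u_i has cost −3h³ and capacity 1.

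Call a tree *regular* if it consists of forward arcs and all forward arcs have nonnegative reduced cost. Its potentials differ by less than 2h³. Hence the return arcs have negative reduced cost and carry 1, and all tree flows lie in [−h, h].

If i < i′ and j > j′, the reduced costs of (i, j) and (i′, j′) together exceed those of (i, j′) and (i′, j) by 2(i′−i)(j−j′). So the arcs of zero reduced cost for a regular tree form a chain in the product order. This chain contains the 2h−1 tree arcs. It is therefore the tree itself, and is a staircase from (1, 1) to (h, h). The same identity shows that the staircase consisting of all (1, j) and all (i, h) is regular. We start there.

A pivot from a regular tree removes an arc of negative flow. Its side S contains more u-vertices than v-vertices, so some forward arc leaves S. The first such arc to reach reduced cost zero gives a regular tree. By linearity, no return arc reaches zero earlier. The entering arc receives a flow between 1 and h, so the long step ends after one pivot.

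Each pivot thus flips one corner of the staircase and changes Σ_{(i,j)∈T}(j−i) by 2. Initially this sum is (h−1)². The unique optimum uses every arc (i, i), so the final sum is at most h−1. □

## 3. Randomized Refinement of the Dual Simplex Method

Section 3.1 attaches an auxiliary flow to the tree. Section 3.2 defines the functions which select the leaving arc, and Section 3.3 gives the algorithm.

### 3.1. States

The algorithm has phases k = 0, …, K, where K = ⌈log₂ 5mU⌉. In phase k we put

$$\mu=U/2^k,\qquad \ell(a)=\max\{b(a),\mu\}.$$

A *state* consists of a phase k, a spanning tree T and a function y: A → ℝ. We require y = x_T on the cotree arcs and 0 < y(a) < b(a) on the tree arcs. The *stretched flow* is z(a) = y(a)ℓ(a)/b(a).

For fixed k and T, the coordinates (z(a): a ∈ T) range over a box. All densities below refer to Lebesgue measure on the disjoint union of these boxes.

Let e and ε be the excess vectors of y and z. Put w(v) = deg v + m/n, so that w(V) = 3m, and define

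$$\langle\xi,\xi'\rangle=\sum_{v}\frac{\xi(v)\xi'(v)}{3m\mu^2w(v)},\qquad \|\xi\|^2=\langle\xi,\xi\rangle,\qquad R=\|\varepsilon\|,\qquad \Phi=\frac n2R^2 .$$

Since |z(a) − y(a)| ≤ μ, we have |e(v) − ε(v)| ≤ μw(v). The Cauchy–Schwarz inequality gives |ξ|₁ ≤ 3mμ‖ξ‖. Therefore

$$\|e-\varepsilon\|\le1,\qquad |e|_1\le 3m\mu(R+1).\tag{3.1}$$

The gradient of Φ with respect to ε is π(v) = nε(v)/(3mμ²w(v)). As Σ_v 1/w(v) ≤ n²/m, the same inequality gives

$$|\pi|_1\le \frac{n^2R}{\sqrt3\,m\mu}.\tag{3.2}$$

### 3.2. Deficiency Functions

For a ∈ T, let S_a be a side of T − a with e(S_a) ≥ 0. We call d_a = e(S_a) the *deficiency* of a. Let u_a be the end of a in S_a, and v_a its other end.

The difference x_T − y is supported on T and sends d_a units from u_a to v_a. Its net outflow at each vertex v is e(v). It therefore decomposes, without cancellation, into flows along paths of T with total value |e|₁/2. In particular, d_a ≤ |e|₁/2.

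Put g_a = π(u_a) − π(v_a) and r = n/(3mμ), and define

$$\Gamma^{+}=\sum_{a\in T}d_a(g_a^{+}+r),\qquad \Gamma^{-}=\sum_{a\in T}\Big(\frac{b(a)}{\ell(a)}+d_a(g_a^{-}+r)\Big).$$

Write R̄ = max{R, 2}.

**Proposition 3.1.** Every state satisfies Γ^± ≤ 4n²R̄². If R ≥ 2, then Γ⁺ − Γ⁻ ≥ nR²/4.

*Proof:* The components of T − v are disjoint, so the deficiencies of the tree arcs at v sum to at most |e|₁. Hence Σ_a d_a|g_a| ≤ |π|₁|e|₁. By (3.1) and (3.2),

$$\Gamma^\pm\le n+\sqrt3\,n^2R(R+1)+\tfrac12n^2(R+1)\le4n^2\bar R^2 .$$

Since x_T − y has net outflow e, we also have

$$\sum_{a\in T}d_ag_a=\sum_v\pi(v)e(v)=n\langle\varepsilon,e\rangle\ge n(R^2-R).$$

Thus Γ⁺ − Γ⁻ ≥ n(R² − R − 1), which is at least nR²/4 for R ≥ 2. □

### 3.3. Description of Algorithm

The following procedure changes the state continuously, with a time parameter.

**Procedure MOVE**

*Step 1:* Choose a ∈ T with probability d_a(g_a⁺ + r)/Γ⁺. Fix F = T − a and S = S_a. Draw independent exponential variables ξ₁, ξ₂, ξ₃ of mean 1.

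*Step 2:* Change z on the tree arc across the cut at unit speed, towards its full value. Whenever that arc becomes full for y, pivot on it and continue on the entering arc. Let d and g denote the current values of d_a and g_a for the arc being changed.

*Step 3:* End the motion as soon as one of the following occurs.

(i) log d has decreased by ξ₁ since the start of the move.

(ii) The integral of g⁻ over the elapsed time reaches ξ₂.

(iii) The elapsed time reaches ξ₃/r.

During a move, z, d = e(S) and Φ are continuous. While arc a is being changed, we have

$$d'=-b(a)/\ell(a),\qquad \Phi'=-g .\tag{3.3}$$

If all cut arcs were full, e(S) would be at most 0. So (i) ensures that the move ends before that point, and that d > 0 throughout.

When an arc becomes full for y, the flow x_T exceeds its full value by d > 0. Hence the pivot is legitimate for the original capacities. By Proposition 2.1, y agrees with the new circulation on the new cotree arcs. With probability one the move ends strictly between the bounds of an arc, and so produces a state. Its pivots, if any, form one long step.

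**Algorithm**

*Step 0 (Initialization):* Let T be the given tree and k = 0. Choose the values y(a), a ∈ T, independently and uniformly from (0, b(a)).

*Step 1 (Pivot operations):* While R ≥ 2, carry out MOVE.

*Step 2 (Change of phase):* If k = K, output x_T and stop. Otherwise increase k by one, keep T and y, and return to Step 1.

An *iteration* is a move or a change of phase.

**Proposition 3.2.** If the algorithm stops, its output is optimal.

*Proof:* At that time R < 2 and μ ≤ 1/(5m). By (3.1), d_a ≤ |e|₁/2 < 9/10 for every tree arc. The integer x_T(a) is thus at distance less than 1 from [0, b(a)], and so belongs to that interval. □

## 4. Estimation of the Number of Pivots

A move may pass through many arcs of one cut. In Section 4.1 we divide tree arcs into two classes. The first class is small on every cut, and the second is small on every tree path. Section 4.2 applies this division to a single move.

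### 4.1. Classification of Tree Arcs

For positive integers n₁, …, n_j, put σ_i = n_i + ⋯ + n_j and

$$q(n_1,\dots,n_j)=n_j^2\prod_{i=1}^{j-1}\Big(1+\frac{n_i^2}{\sigma_{i+1}^2}\Big).$$

Let B be a tree and u a vertex of B. For a path u₁, …, u_j = u in B, with j = 1 allowed, delete the arcs of the path. Let n_i be the number of vertices in the component containing u_i. Define Q_B(u) as the minimum of q(n₁, …, n_j) over all such paths.

**Proposition 4.1.** For every tree B, we have Σ_u 1/Q_B(u) ≤ 8.

*Proof:* Let B have β vertices. Root it at a centroid, so that the subtree below any other vertex has at most β/2 vertices. Write |v| for the size of the subtree rooted at v, and put Z(v) = 1 + Σ|v′|², summed over the children v′ of v.

Consider a walk starting at the root. At v it stops with probability 1/Z(v), and goes to the child v′ with probability |v′|²/Z(v). Since Z(v) ≤ |v|², it reaches v with probability at least (|v|/β)². Let P(u) be the probability that it stops at u. It suffices to show P(u) ≥ 1/(8q(n₁, …, n_j)) for every path ending at u.

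Let u_h be the vertex of the path nearest to the root. If h > 1, the first h−1 components make up the subtree rooted at u_{h−1}. Hence β ≤ 2σ_h in all cases. If h = j, then P(u) ≥ 1/β² ≥ 1/(4n_j²), as required.

Suppose h < j. For i > h we have |u_i| = σ_i. The walk reaches u_{h+1} with probability at least

$$\frac{\sigma_{h+1}^2}{4\sigma_h^2}\ge\frac18\Big(1+\frac{n_h^2}{\sigma_{h+1}^2}\Big)^{-1}.$$

For h < i < j we have Z(u_i) ≤ σ_{i+1}² + n_i². So the walk goes from u_i to u_{i+1} with probability at least (1 + n_i²/σ_{i+1}²)⁻¹. At u_j it stops with probability at least 1/n_j². Multiplying these bounds proves the claim, since the remaining factors of q are at least 1. □

**Proposition 4.2.** For all positive integers n₁, …, n_L,

$$\sum_{j=1}^{L}q(n_1,\dots,n_j)^{1/5}\le20\sum_{j=1}^Ln_j .$$

*Proof:* Using (1+t)^{1/5} ≤ 1 + t/5, we obtain

$$\theta:=\int_0^\infty\big((1+t^{-2})^{1/5}-1\big)\,dt\le\int_0^1\Big(t^{-2/5}\big(1+\tfrac{t^2}5\big)-1\Big)dt+\int_1^\infty\frac{dt}{5t^2}=\frac23+\frac1{13}+\frac15<\frac{19}{20}.$$

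We use induction on L, the case L = 1 being clear. For j ≥ 2 put

$$X_j=n_2+\dots+n_j,\qquad q_j=q(n_2,\dots,n_j)^{1/5},\qquad f(t)=(1+n_1^2/t^2)^{1/5}.$$

The j-th term of the sum is q_j f(X_j). The induction hypothesis gives q₂ + ⋯ + q_j ≤ 20X_j for every j ≤ L. Since f is positive and decreasing, summation by parts yields

$$\sum_{j=2}^Lq_jf(X_j)\le20\sum_{j=2}^Ln_jf(X_j)\le20\int_0^{X_L}f(t)\,dt\le20X_L+20\theta n_1 .$$

The first term is n₁^{2/5} ≤ n₁, and 20θ + 1 ≤ 20. □

From now on we fix

$$N=\Big(\frac m{\kappa n}\Big)^{5/11},\qquad \lambda=\frac{N^{1/5}}{400n}.$$

As m ≤ κn², we have λ ≤ 1. Call an arc a ∈ T *listed* if each end u of a satisfies Q_B(u) ≤ N, where B is the component of T − a containing u. This notion is used only in the analysis.

**Proposition 4.3.**

(1) For a fixed spanning forest F with two components, at most 64κN² arcs a across its cut are listed in F + a.

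(2) Every path of a spanning tree contains at most 40nN^{−1/5} unlisted arcs.

*Proof:* By Proposition 4.1, each component B of F has at most 8N vertices with Q_B ≤ N. This gives (1).

For (2), let the path be u₁, …, u_L. Let n₁, …, n_L be the sizes of the components left when its arcs are deleted. They sum to n. If only the arc joining u_j and u_{j+1} is deleted, the component B containing u_j has Q_B(u_j) ≤ q(n₁, …, n_j). By Proposition 4.2, this exceeds N for at most 20nN^{−1/5} values of j. Reversing the path deals with the other ends of the arcs. □

For a state, let η = r Σ d_a, summed over the unlisted tree arcs. The path decomposition of Section 3.2, Proposition 4.3(2) and (3.1) give

$$\lambda\eta\le\lambda r\,\frac{|e|_1}{2}\,40nN^{-1/5}\le\frac{n(R+1)}{20}\le\frac{n\bar R^2}{16}.\tag{4.1}$$

### 4.2. Effect of One Move

Call a move *marked* if it is ended by (iii) on an arc which is unlisted in the current tree.

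**Proposition 4.4.** From any state with R ≥ 2, the expected number of pivots in the next move is at most

$$1+64\kappa N^2+\frac{3m}{n}\Pr[\text{the move is marked}].$$

*Proof:* Condition on the arc chosen in Step 1. Every pivot except the first removes an arc which the move has traversed completely, from open to full. By Proposition 4.3(1), at most 64κN² of these arcs are listed.

Consider an unlisted cut arc a which comes after the starting arc. Let P(t) be the probability that the move is still running at time t. The move is marked and ends on a with probability ∫ rP(t)dt, taken over the time interval belonging to a.

This interval has length ℓ(a) ≥ μ, and P is nonincreasing. The integral is therefore at least rμ = n/(3m) times the probability that a is traversed completely. Summing over a finishes the proof. □

**Proposition 4.5.** Fix a phase. Suppose that the starting state of a move is distributed by a measure of density at most exp(−Φ)Γ⁺. Give marked moves the weight 1 + λ and other moves the weight 1. Then the weighted measure of the final state has density at most exp(−Φ)(Γ⁻ + λη).

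*Proof:* Consider pairs consisting of a state and a tree arc a with d_a > 0. Group these pairs by F = T − a, by S = S_a, and by the restriction z|F.

Within a group, let s be the sum, over the cut arcs, of the distance of z from its open value. By Proposition 2.1 and (3.3), s identifies the group with an interval (0, s*), apart from finitely many points. For fixed F and S, Lebesgue measure on the pairs is d(z|F) ds. A move stays in one group and increases s at unit speed.

On such an interval, with a denoting the current arc, put

$$\varphi=d\exp(-\Phi),\qquad \alpha=g^++r,\qquad \omega=\frac{b(a)}{\ell(a)\,d}+g^-+r .$$

By Step 1, moves start with density at most αφ. By Step 3, they end at rate ω, and (iii) contributes r to this rate.

The function φ is positive, continuous and piecewise smooth, and (3.3) gives φ′ = (α − ω)φ. Consequently the mass of moves passing the point s is at most

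$$\int_0^s\alpha(t)\varphi(t)\exp\Big(-\int_t^s\omega\Big)dt=\varphi(s)-\varphi(0)\exp\Big(-\int_0^s\omega\Big)\le\varphi(s).$$

The weighted density of moves ending at s is thus at most ωφ on a listed arc, and at most (ω + λr)φ on an unlisted arc. Integrate over z|F, and add the contributions of all tree arcs of the final state. The result is at most exp(−Φ)(Γ⁻ + λη). □

## 5. Combination of the Scaling Phases

We now exhibit one function on the states of all phases which shrinks under an iteration. Put

$$H=\exp(30nk-\Phi)\,\Lambda,\qquad \Lambda=\begin{cases}\Gamma^+&(R\ge2),\\ 40n^2&(R<2).\end{cases}$$

Let I be the total number of iterations. Let J_t be the number of marked moves among the first t iterations.

**Proposition 5.1.** There is a number M ≥ 1 with log M = O(nK) such that, for all integers t ≥ 0,

$$\mathbb E\big[(1+\lambda)^{J_t};\ I\ge t\big]\le M\Big(1-\frac1{32n}\Big)^t .$$

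*Proof:* Apply one iteration to the measure of density H. Weight marked moves by 1 + λ, and discard states at which the algorithm stops. By Proposition 4.5, moves contribute a density of at most exp(30nk − Φ)(Γ⁻ + λη) in phase k.

Next consider a change from phase k−1 to phase k. Before the change we have R < 2, and the density is at most 40n² exp(30n(k−1)). Each coordinate z(a) is multiplied by a factor in [1/2, 1], so the density grows by a factor of at most 2^{n−1}.

By (3.1), ‖e‖ < 3 before the change. The vector e is unchanged and its norm doubles. So afterwards R < 7 and Φ < 25n. Since 40n²·2^{n−1} exp(−5n) ≤ 1/2, changes of phase contribute at most exp(30nk − Φ)/2.

The new density is therefore at most

$$\exp(30nk-\Phi)\big(\Gamma^-+\lambda\eta+\tfrac12\big).$$

If R ≥ 2, then 1/2 ≤ nR²/16. Proposition 3.1 and (4.1) give

$$\Gamma^-+\lambda\eta+\tfrac12\le\Gamma^+-\frac{nR^2}8\le\Big(1-\frac1{32n}\Big)\Lambda .$$

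If R < 2, the left side is at most 16n² + n/4 + 1/2 ≤ Λ/2. Thus one weighted iteration takes H to at most (1 − 1/(32n))H.

In phase 0 we have ℓ ≡ U. Hence R ≤ 1, and the initial density on the box of the given tree is U^{−(n−1)} ≤ 1 ≤ exp(n)H. The weighted iteration is linear and preserves order. The asserted inequality follows by induction, with M = exp(n)∫H.

Finally, exp(−Φ)Λ ≤ 40n² by Proposition 3.1. Each phase has at most m^{n−1} boxes, each of volume at most U^{n−1}. Hence

$$M\le 40n^2(K+1)(mU)^{n-1}\exp(n+30nK),$$

and log M = O(nK). □

**Theorem 5.2.** Let the network be connected, with real costs, integer capacities between 1 and U, and at most κ arcs between any two vertices. From any initial spanning tree, the algorithm reaches an optimal solution of (P) with probability one, using only ordinary dual simplex pivots. Moreover:

(1) The expected number of pivots is O(κ^{1/11} n^{12/11} m^{10/11} log 2mU).

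(2) These pivots form an expected O(n² log 2mU) long steps.

In particular, without parallel arcs the two bounds are **O(n^{12/11} m^{10/11} log nU)** and **O(n² log nU)**.

*Proof:* Proposition 5.1 gives Pr[I ≥ t] ≤ M exp(−t/(32n)). So I is finite with probability one, and

$$\mathbb E I=O(n\log M+n)=O(n^2K).$$

The output is optimal by Proposition 3.2. Each move is at most one long step, which proves (2).

Let J = J_I be the total number of marked moves. Summing the inequality of Proposition 5.1 over t gives 𝔼(1+λ)^J ≤ 32nM. By Jensen's inequality and λ ≤ 1,

$$\mathbb EJ\le\frac{\log(32nM)}{\log(1+\lambda)}=O\big(n^2KN^{-1/5}\big).$$

Apply Proposition 4.4 to each move, conditionally on the past. The expected number of pivots is at most

$$(1+64\kappa N^2)\,\mathbb EI+\frac{3m}n\,\mathbb EJ=O\Big(n^2K\big(1+\kappa N^2+\tfrac mnN^{-1/5}\big)\Big).$$

By the choice of N, both κN² and (m/n)N^{−1/5} equal κ^{1/11}(m/n)^{10/11}. This is at least 1/2 because m ≥ n−1, and (1) follows. □

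For polynomially bounded capacities and no parallel arcs, Proposition 2.2 shows that (2) is best possible as a function of n, up to the logarithm.

The rule is also inexpensive to evaluate in a model with exact real arithmetic, square roots, exp, log and uniform random reals. At the start of a move, all required quantities and a heap of the cut arcs are obtained in O(m) operations. On each arc, d and g are affine in time, so the stopping tests take O(1) operations. Finding the next entering arc takes O(log m) operations. Without parallel arcs, the expected total is therefore O(n²m log nU) operations.
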